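# Sharp Limits on the Convergence Rate of a Filter-SQP Correction Step for Constrained Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter-SQP algorithm of Luo and Wang corrects its main direction by a second quadratic program in which the gradients are evaluated again. We prove that this correction limits the convergence rate. Consider a nondegenerate solution that is not a vertex, uniformly bounded and uniformly positive definite matrices, and a convergent run that eventually keeps every correction. The run is either tangential or transversal to the active manifold. For Lipschitz update rules, local transversal runs with unit steps start in a null set. On a tangential run the convergence factor is at least $3/4$ for arbitrary matrices, at least $0.8249\ldots$ under the secant equation, and larger still under several secant equations. All these constants are sharp. With damped BFGS, a tangential run is sublinear if the Lagrangian Hessian is positive definite. Its error is at least of order $1/k$ if it stays in the tangent plane, and this order is attained. Finally, on a strictly convex quadratic with Hessian $Q$ and $Q\preceq H_0\preceq5Q$, an entire BFGS run that keeps every correction removes at most $7/16$ of the initial gap.

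## 1. Introduction

Worst-case design and uniform approximation lead to the constrained minimax problem

$$
\min_{x\in\mathbb R^n}F(x)=\max_{1\le j\le m}f_j(x)\qquad\text{s.t.}\quad g_i(x)\le0,\quad 1\le i\le m_1. \tag{1}
$$

Its Lagrangian is $L(x,\lambda,\mu)=\sum_j\lambda_jf_j(x)+\sum_i\mu_ig_i(x)$. A feasible point is a KKT point if $\nabla_xL=0$ for nonnegative multipliers that are supported on the active indices and satisfy $\sum_j\lambda_j=1$.

Sequential quadratic programming (SQP) with full steps converges superlinearly when its matrices approximate the Lagrangian Hessian well along the steps [2]. Full steps may be rejected near the solution, however, and this is the Maratos effect. Yuan [3] gave a minimax example on which trust region methods converge only linearly. Second-order corrections remove the difficulty, as shown by Fletcher [4], Yuan [5], and Zhou and Tits [6]. These corrections use new function values and the old gradients.

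Luo and Wang [1] combine SQP with an active set and a filter. They also add a correction against the Maratos effect, but they give no convergence rate. Their correction subproblem [1, (15)] takes the gradients at the trial point and leaves the quadratic term centred at the old point. For one smooth function $f$ and no constraints, the corrected step is

$$
y=x-H^{-1}\nabla f(x),\qquad x^+=x-H^{-1}\nabla f(y). \tag{2}
$$

This is Korpelevich's extragradient step [7] in a variable metric. For a scalar step size its iteration polynomial $1-t+t^2$ is well known. Azizian et al. [8] analyse this polynomial and prove lower bounds, in terms of the conditioning, for stationary methods with scalar coefficients. Those bounds do not cover matrices that learn the Hessian. The superlinear quasi-Newton extragradient method of [9] is a different iteration, which uses its matrix only to find the trial point.

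In this paper we ask how fast the algorithm of [1] can converge while it uses its correction. For tangential runs at a nondegenerate nonvertex solution, the best convergence factor is $3/4$. If the last $\ell\ge1$ secant equations hold, the best factor is $\sqrt{\rho_\ell}$, where $\rho_\ell\in(0,1)$ solves

$$
2(1-\rho)\Bigl(1+\sqrt{1-\rho^\ell}\Bigr)=1. \tag{3}
$$

The left side decreases in $\rho$ and increases in $\ell$. Thus $\rho_1=0.6805\ldots$, $\rho_2=1/\sqrt2$, and $\rho_\ell\uparrow3/4$, so more curvature information makes the best possible rate worse. For the damped BFGS formula used in [1] we prove sublinear lower bounds under the further conditions given in the abstract.

Three classical tools are used: invariant cones from stable manifold theory [10], the trace and log-determinant function of Byrd and Nocedal [11], and the description of BFGS errors by successive projections (see Ge and Powell [12]).

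Section 2 recalls the algorithm. Section 3 treats arbitrary matrices and Section 4 treats quasi-Newton matrices. Examples that establish sharpness are given in Section 5, followed by concluding remarks.

## 2. The Filter-SQP Algorithm

Given working sets $J_k,I_k$, let $\mathrm{QP}(x,y,H,t)$ be the following problem in $(w,z)$:

$$
\begin{aligned}
\min\quad &z+\tfrac12(w-x)^TH(w-x)\\
\text{s.t.}\quad &f_j(y)+\nabla f_j(y)^T(w-y)\le z,&&j\in J_k,\\
&g_i(y)+\nabla g_i(y)^T(w-y)\le-t,&&i\in I_k.
\end{aligned} \tag{4}
$$

After a shift of variables, subproblems (14) and (15) of [1] both have this form. We analyse them as printed.

**Algorithm A** ([1]).

*Step 0.* Choose $x^0$, $H_0\succ0$, $\varepsilon_0>0$ and $\tau\in(2,3)$.

*Step 1.* Starting from $\varepsilon_0$, halve $\varepsilon$ until the $\varepsilon$-active vectors $(-1,\nabla f_j(x^k))$ and $(0,\nabla g_i(x^k))$ have Gram determinant at least $\varepsilon$. Their indices form $J_k,I_k$. Here $\varepsilon$-active means $f_j\ge F-\varepsilon$ or $g_i\ge\max\{0,g_1,\dots,g_{m_1}\}-\varepsilon$ at $x^k$.

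*Step 2.* Let $y^k=x^k+d^k$ solve $\mathrm{QP}(x^k,x^k,H_k,0)$, with multipliers $(\lambda^k,\mu^k)$. Stop if $d^k=0$.

*Step 3.* Let $w^k=y^k+\tilde d^k$ solve $\mathrm{QP}(x^k,y^k,H_k,\|d^k\|^\tau)$. If $\|\tilde d^k\|>\|d^k\|$, discard the correction and put $w^k=y^k$.

*Step 4.* Put $x^{k+1}=x^k+\alpha_k(w^k-x^k)$, where $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ accepted by the filter.

*Step 5.* Update the filter, choose $H_{k+1}\succ0$, and return to Step 1.

Write $s_k=x^{k+1}-x^k$, $\hat s_k=s_k/\|s_k\|$, and
$$\gamma_k=\nabla_xL(x^{k+1},\lambda^k,\mu^k)-\nabla_xL(x^k,\lambda^k,\mu^k).$$
The experiments in [1] use Powell's damped BFGS formula [13]:

$$
H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{\tilde\gamma_k\tilde\gamma_k^T}{s_k^T\tilde\gamma_k},\qquad
\tilde\gamma_k=\theta_k\gamma_k+(1-\theta_k)H_ks_k. \tag{5}
$$

Here $\theta_k$ is the largest number in $(0,1]$ with $s_k^T\tilde\gamma_k\ge0.2\,s_k^TH_ks_k$. If $s_k=0$, we interpret (5) as $H_{k+1}=H_k$.

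**Definition 1.** A run is *corrected* if Step 3 keeps the correction for all large $k$.

**Remark 2.** Our lower bounds use nothing about the filter except that $\alpha_k\in(0,1]$, so they hold for any other acceptance rule. The results on corrected runs also hold when the test in Step 3 is omitted. If $m_1=0$, the constraint violation of [1] vanishes identically, and its filter always accepts $\alpha_k=1$.

## 3. Convergence Rate for Arbitrary Matrices

Let $x^*$ be a KKT point with multipliers $(\lambda^*,\mu^*)$ and active sets $J^*,I^*$. Fix $j_0\in J^*$ and define

$$
v(x)=\bigl((f_j(x)-f_{j_0}(x))_{j\in J^*\setminus\{j_0\}},\ (g_i(x))_{i\in I^*}\bigr).
$$

The set $\{v=0\}$ is the active manifold. Put $T=\ker v'(x^*)$ and $G=\nabla_{xx}^2L(x^*,\lambda^*,\mu^*)$. We make the following assumptions.

- **(H 1)** The functions $f_j,g_i$ are $C^3$ near $x^*$.
- **(H 2)** The vectors $(-1,\nabla f_j(x^*))$, $j\in J^*$, and $(0,\nabla g_i(x^*))$, $i\in I^*$, are linearly independent.
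- **(H 3)** All $H_k$ belong to $\mathcal H=\{H:aI\preceq H\preceq bI\}$, where $0<a\le b$.
- **(H 4)** The active multipliers are positive, $G$ is positive definite on $T$, and $p=\dim T\ge1$.

Choose a basis matrix $Z$ of $T$ with $Z^TGZ=I$, and put $u(x)=Z^TG(x-x^*)$. Then $\xi=(u,v)$ is a local coordinate system, $\|\xi\|$ is comparable to $\|x-x^*\|$, and

$$
x-x^*=Zu+O(\|v\|+\|\xi\|^2). \tag{6}
$$

We write $u_k,v_k,\xi_k$ for the coordinates of $x^k$, and
$$A=(Z^THZ)^{-1},\qquad A_k=(Z^TH_kZ)^{-1}.$$
Neighbourhoods $U$ of $x^*$ are taken to be products of balls of equal radius in the coordinates $u$ and $v$. Constants denoted by $C$ may change from line to line and do not grow when $U$ shrinks.

**Lemma 3.** *Suppose that H 1–H 4 hold. For $x$ near $x^*$ and $H\in\mathcal H$, the solutions $y,w$ of the two subproblems and their multipliers are $C^2$ functions of $(x,H)$. Uniformly in $H$,*

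$$
\begin{aligned}
u(y)&=(I-A)u+O(\|v\|+\|\xi\|^2),& v(y)&=O(\|\xi\|^2),\\
u(w)&=(I-A+A^2)u+O(\|v\|+\|\xi\|^2),& v(w)&=O(\|\xi\|^2).
\end{aligned} \tag{7}
$$

*Proof.* Fix $\bar\varepsilon=2^{-i}\varepsilon_0$ so small that, near $x^*$, the $\bar\varepsilon$-active sets are $J^*,I^*$ and their Gram determinant exceeds $\bar\varepsilon$. Step 1 then stops with $\varepsilon\ge\bar\varepsilon$, so the working sets contain $J^*,I^*$.

Impose the constraints of (4) indexed by $J^*,I^*$ as equations, set the other multipliers to zero, and add

$$
H(w-x)+\nabla_xL(y,\lambda,\mu)=0,\qquad \textstyle\sum_j\lambda_j=1. \tag{8}
$$

This linear system in $(w,z,\lambda,\mu)$ is nonsingular for $y$ near $x^*$, by H 2 and $H\succ0$. Its solution is $C^2$ in $(x,y,H,t)$, and equals $(x^*,F(x^*),\lambda^*,\mu^*)$ at $(x^*,x^*,H,0)$. Nearby, uniformly on the compact set $\mathcal H$, the active multipliers stay positive and the other constraints stay strict. Hence the system gives the solution of (4). Since $\tau>2$, the map $d\mapsto\|d\|^\tau$ is $C^2$. This proves the smoothness assertion. It also shows that $y-x^*$, $w-x^*$ and the multiplier errors are $O(\|\xi\|)$.

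The active equations give $v(y)+v'(y)(w-y)=O(\|d\|^\tau)$, so $v(w)=O(\|\xi\|^2)$. In the same way $v(y)=O(\|\xi\|^2)$.

The definition of $T$ and the KKT conditions imply that $Z^T$ annihilates every active gradient at $x^*$. Multiplying (8) by $Z^T$ therefore gives
$$Z^TH(w-x)=-u(y)+O(\|\xi\|^2).$$
By (6), $u(w)-u=-Au(y)+O(\|v\|+\|\xi\|^2)$. The first subproblem likewise gives $u(y)-u=-Au+O(\|v\|+\|\xi\|^2)$. Substitution proves (7). ∎

The matrix in (7) satisfies

$$
I-A+A^2=\tfrac34I+\bigl(A-\tfrac12I\bigr)^2\succeq\tfrac34I. \tag{9}
$$

This alone does not bound the rate, because the term of order $\|v\|$ can cancel the tangential error. We now show how rarely such cancellation persists.

**Definition 4.** A run converging to $x^*$ is *tangential* if $u_k\ne0$ for large $k$ and $\|v_k\|=o(\|u_k\|)$. It is *transversal* if $\|u_k\|=O(\|v_k\|)$. A run that stops at $x^*$ counts as transversal.

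**Theorem 5.** *Suppose that H 1–H 4 hold.*

1. *Every corrected run converging to $x^*$ is tangential or transversal.*
2. *Every corrected tangential run satisfies*
$$\liminf_{k\to\infty}\frac{\|u_{k+1}\|}{\|u_k\|}\ge\frac34,\qquad \liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\ge\frac34.$$
3. *The constant is attained on every such problem. If $Z^TH_kZ=2I$, $\alpha_k=1$, and $\|u_0\|>0$ and $\|v_0\|/\|u_0\|$ are small, then every correction passes the test and $\|u_{k+1}\|/\|u_k\|\to3/4$.*

*Proof.* Consider an iteration near $x^*$ that keeps the correction. The function $u$ is affine, and
$$v(x+\alpha(w-x))=(1-\alpha)v(x)+\alpha v(w)+O(\alpha\|\xi\|^2).$$
By (7) and (9), there is $C_0\ge1$ such that

$$
\begin{aligned}
\|u_{k+1}\|&\ge(1-\alpha_k/4)\|u_k\|-C_0\alpha_k(\|v_k\|+\|\xi_k\|^2),\\
\|v_{k+1}\|&\le(1-\alpha_k)\|v_k\|+C_0\alpha_k\|\xi_k\|^2.
\end{aligned} \tag{10}
$$

Fix $0<\eta\le1/(8C_0)$ and let $\mathcal K=\{\|v\|<\eta\|u\|\}$. Put $\vartheta_k=\|v_k\|/\|u_k\|$ and $\delta_k=2C_0\|u_k\|$. Choose $U$ so that $\delta_k\le\eta/4$ whenever $x^k\in U$.

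If $x^k\in U\cap\mathcal K$, then $C_0\|\xi_k\|^2\le\delta_k\|u_k\|$, and (10) gives

$$
\|u_{k+1}\|\ge(1-\alpha_k/2)\|u_k\|,\qquad
\vartheta_{k+1}\le(1-\alpha_k/2)\vartheta_k+2\alpha_k\delta_k<\eta. \tag{11}
$$

Thus $x^{k+1}\in\mathcal K$.

A convergent corrected run that is eventually outside $\mathcal K$ is transversal. Any other convergent corrected run eventually stays in $\mathcal K$. In that case $u_k\to0$ and the first inequality of (11) force $\sum\alpha_k=\infty$. As $\delta_k\to0$, the second inequality then gives $\vartheta_k\to0$. This proves assertion 1, and assertion 2 follows from (10).

For assertion 3 we have $A_k=I/2$. Up to errors $O(\|v_k\|+\|\xi_k\|^2)$,
$$d^k=-\tfrac12Zu_k,\qquad \tilde d^k=\tfrac14Zu_k,\qquad u(w^k)=\tfrac34u_k.$$
If $\eta$ and $U$ are small enough, then on $U\cap\mathcal K$ the test is passed and $\|u_{k+1}\|\le\frac78\|u_k\|$. The run therefore stays in $U\cap\mathcal K$, converges tangentially, and has limiting ratio $3/4$. ∎

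The next statement does not assume that the run is corrected.

**Corollary 6.** *Suppose that H 1–H 4 hold and that $\alpha_k=1$ for large $k$. If $x^k\to x^*$ Q-superlinearly and $\|x^k-x^*\|^2/\|x^{k+1}-x^*\|\to0$, then only finitely many corrections are kept.*

*Proof.* Whether or not the correction is kept, (7) gives $v_{k+1}=O(\|\xi_k\|^2)=o(\|\xi_{k+1}\|)$. By (10), each iteration that keeps it has $\|\xi_{k+1}\|\ge(\frac34-o(1))\|\xi_k\|$. ∎

We call an update rule *Lipschitz* if
$$H_{k+1}=\Psi_k(x^k,x^{k+1},\hat s_k,H_k),$$
where the maps $\Psi_k$ have a common Lipschitz constant for points near $x^*$, unit vectors $\hat s$, and $H\in\mathcal H$.

Prescribed sequences are Lipschitz rules. By Lemma 3, so is $H_{k+1}=\nabla^2_{xx}L(x^{k+1},\lambda^k,\mu^k)$. Formula (5) is also one. Indeed, $\gamma_k=\bar G_ks_k$, where
$$\bar G_k=\int_0^1\nabla^2_{xx}L(x^k+ts_k,\lambda^k,\mu^k)\,dt$$
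is Lipschitz in $(x^k,x^{k+1},H_k)$. With $h=\hat s_k^TH_k\hat s_k\ge a$, we have $\theta_k=0.8h/\max\{0.8h,\,h-\hat s_k^T\bar G_k\hat s_k\}$. After division by $\|s_k\|^2$, both denominators in (5) are at least $0.2a$. Hence (5) is Lipschitz in $(H_k,\hat s_k,\bar G_k)$.

**Theorem 7.** *Suppose that H 1, H 2 and H 4 hold. Fix $\mathcal H$, $H_0\in\mathcal H$ and a Lipschitz rule, and let $U$ be small enough. Consider the transversal runs that stay in $U$, satisfy H 3, keep every correction and take unit steps. In the coordinates $\xi$, their initial points lie on a Lipschitz graph of codimension $p$. In particular, they form a Lebesgue null set.*

*Proof.* By (11) and the argument following it, such a run never enters $\mathcal K$. Hence
$$\|\xi_{k+1}\|\le(1+1/\eta)\|v_{k+1}\|\le C\|\xi_k\|^2.$$
For small $U$ this also gives $\|s_k\|\ge\|\xi_k\|/C$.

Take two such runs and let $\Delta$ denote their difference. If one of them reaches $x^*$, continue it as a constant sequence and give it the matrices of the other from that index on. Put

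$$
r_k=\max\{\|\xi_k\|,\|\xi_k'\|\},\qquad X_k=\|\Delta u_k\|,\qquad Y_k=\|\Delta v_k\|+r_k\|\Delta H_k\|.
$$

Then $r_{k+1}\le Cr_k^2$. By Lemma 3, one step has the form
$$\xi^+=\bigl((I-A+A^2)u+D(H)v,\ 0\bigr)+R(\xi,H),$$
where $D$ is $C^1$. The functions $R$, $\partial_\xi R$, $\partial_HR$ and $\partial_\xi\partial_HR$ are continuous and vanish at $\xi=0$. So $\|\Delta R\|\le o(1)(X_k+Y_k)$, where $o(1)$ tends to zero as $U$ shrinks. In particular $\|\Delta\xi_{k+1}\|\le C(X_k+Y_k)$.

While neither run has stopped,
$$\|\Delta\hat s_k\|\le\frac{2\|\Delta s_k\|}{\max\{\|s_k\|,\|s_k'\|\}}\le\frac{C(X_k+Y_k)}{r_k}.$$
The Lipschitz property then gives $r_{k+1}\|\Delta H_{k+1}\|\le Cr_k(X_k+Y_k)$. This last bound is trivial once a run has stopped. Using (9), we find a constant $C_1\ge1$ such that, for any given $\epsilon>0$ and small enough $U$,

$$
X_{k+1}\ge(\tfrac34-\epsilon)X_k-C_1Y_k,\qquad Y_{k+1}\le\epsilon(X_k+Y_k).
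$$

Take $\zeta=1/(8C_1)$ and $\epsilon=\zeta/4$. Then $Y_k\le\zeta X_k$ implies both $X_{k+1}\ge X_k/2$ and $Y_{k+1}\le\zeta X_{k+1}$. If $Y_0\le\zeta X_0$, we obtain $2^{-k}X_0\le X_k\le2r_k$ for every $k$. Since $r_k$ tends to zero quadratically, $X_0=0$.

In all cases, therefore, $\|\Delta u_0\|\le\|\Delta v_0\|/\zeta$. So $u_0$ is a Lipschitz function of $v_0$ on the set in question. ∎

## 4. Convergence Rate for Quasi-Newton Matrices

The leading part of a tangential run is the recursion

$$
u_{k+1}=u_k+s_k,\qquad s_k=-\alpha_kM_ku_k,\qquad M_k=A_k-A_k^2\preceq\tfrac14I. \tag{12}
$$

It is exact when $m=1$, $m_1=0$ and $F$ is a strictly convex quadratic with Hessian $Q$. The variables are then $u=Q^{1/2}(x-x^*)$ and $A=Q^{1/2}H^{-1}Q^{1/2}$, and the secant equation for step $j$ reads $A_ks_j=s_j$.

**Lemma 8.** *Let (12) hold with symmetric $A_k$ and $\alpha_k\in[0,1]$. Let $\ell\ge1$, and suppose that $A_ks_j=s_j$ for $\max\{0,k-\ell\}\le j<k$. Then any $\ell+1$ consecutive steps are mutually orthogonal, and*
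$$\|u_k\|^2\ge\rho_\ell^{\,k+\ell}\|u_0\|^2.$$

*Proof.* The equation $A_ks_j=s_j$ gives $M_ks_j=0$. By symmetry, $s_j^Ts_k=0$.

Let $q_k$ be the squared norm of the component of $u_k$ orthogonal to the last $\ell$ steps. Put
$$\beta_k=-u_k^T\hat s_k,\qquad \sigma_k=\|s_k\|,\qquad \pi_k=(\beta_k-\sigma_k)^2=(u_{k+1}^T\hat s_k)^2.$$
These three numbers are taken to be zero if $s_k=0$ or $k<0$. Orthogonality and the identity $\|u_{k+1}\|^2=\|u_k\|^2-\beta_k^2+\pi_k$ give

$$
\|u_k\|^2=q_k+\sum_{i=1}^{\ell}\pi_{k-i},\qquad q_{k+1}=q_k-\beta_k^2+\pi_{k-\ell}. \tag{13}
$$

Since $M_k\preceq I/4$ annihilates the last $\ell$ steps,
$$\beta_k\sigma_k=\alpha_ku_k^TM_ku_k\le q_k/4.$$

Write $\rho=\rho_\ell$ and $\kappa=\rho^{-\ell}$. Equation (3) is equivalent to $2(1-\rho)=\kappa-\sqrt{\kappa(\kappa-1)}$. Consequently

$$
\beta_k^2-\kappa\pi_k=4(1-\rho)\beta_k\sigma_k-\bigl(\sqrt{\kappa-1}\,\beta_k-\sqrt\kappa\,\sigma_k\bigr)^2\le(1-\rho)q_k.
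$$

Define $V_k=q_k+\sum_{i=1}^{\ell}\rho^{\,i-\ell-1}\pi_{k-i}$. By (13),
$$V_{k+1}-\rho V_k=(1-\rho)q_k-\beta_k^2+\kappa\pi_k\ge0.$$
The result follows from $V_0=\|u_0\|^2$ and $V_k\le\kappa\|u_k\|^2$. ∎

**Theorem 9.** *Suppose that H 1–H 4 hold and that a corrected tangential run satisfies*

$$
Z^T(H_k-G)s_{k-i}=o(\|x^k-x^*\|),\qquad i=1,\dots,\ell. \tag{14}
$$

*Then $\liminf_k\|x^k-x^*\|^{1/k}\ge\sqrt{\rho_\ell}$. In particular, every update with $H_{k+1}s_k=\gamma_k$ gives a factor of at least $\sqrt{\rho_1}=0.8249\ldots$ on such a run.*

*Proof.* By (6), (7) and tangentiality,
$$u_{k+1}=u_k-\alpha_kM_ku_k+o(\|u_k\|),\qquad s_k=Z(u_{k+1}-u_k)+o(\|u_k\|).$$
The ratios $\|u_{k+1}\|/\|u_k\|$ are eventually bounded above and away from zero.

Fix $N$, and choose a subsequence of indices $k$ that realizes $\liminf\|u_{k+N}\|/\|u_k\|$. By H 3 we may assume that $u_{k+j}/\|u_k\|$, $A_{k+j}$ and $\alpha_{k+j}$ converge for $0\le j\le N$. The limits satisfy (12). Since $Z^TGZ=I$, condition (14) passes to the limit as $(A_j^{-1}-I)s_i=0$ for $\max\{0,j-\ell\}\le i<j$. Lemma 8 applies to the limits and gives

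$$
\liminf_{k\to\infty}\|u_{k+N}\|/\|u_k\|\ge\rho_\ell^{(N+\ell)/2}.
$$

Hence $\liminf\|u_k\|^{1/k}\ge\rho_\ell^{(N+\ell)/(2N)}$, and we let $N\to\infty$. The last assertion holds because $\gamma_k=Gs_k+O(\|\xi_k\|^2)$, which gives (14) with $\ell=1$. ∎

For formula (5) much more can be said. We first record its effect when $\gamma=s$.

**Lemma 10.** *Apply (5) to $H\succ0$ with $\gamma=s\ne0$. Put $h=\hat s^TH\hat s$, $P=I-\hat s\hat s^T$, $E=I-H^{-1}$ and $\psi(H)=\operatorname{tr}H-\log\det H>0$.*

1. *If $h\le5$, there is no damping, $E^+=PEP$, and $\psi(H^+)\le\psi(H)$.*
2. *If $h>5$, then $\psi(H^+)\le\psi(H)-2$.*

*Proof.* Scale so that $s=\hat s$, and write $Hs=hs+r$ with $r\perp s$. We use the standard identity $\det H^+/\det H=s^T\tilde\gamma/h$.

If $h\le5$, the inverse BFGS formula gives $(H^+)^{-1}=PH^{-1}P+ss^T$, so $E^+=PEP$. The change in $\psi$ is $1-h+\log h-\|r\|^2/h\le0$.

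If $h>5$, then $\tilde\gamma=(h/5)s+(1-\theta)r$, where $1-\theta=(h/5-1)/(h-1)\le1/5$. The trace falls by at least $4h/5>4$, while $-\log\det$ rises by $\log5<2$. ∎

**Theorem 11.** *Let $m=1$, $m_1=0$ and $F(x)=\frac12(x-x^*)^TQ(x-x^*)$ with $Q\succ0$. Use (5), and let $x^0\ne x^*$.*

1. *If $H_0\preceq5Q$ and every correction is kept, the steps are mutually $Q$-conjugate, and $x^k=x^n\ne x^*$ for all $k\ge n$.*
2. *If in addition $H_0\succeq Q$, then $F(x^k)\ge\frac9{16}F(x^0)$ for all $k$. For $H_0=2Q$, equality holds for all $k\ge1$.*
3. *With the test of Step 3 in force and any $H_0\succ0$, a run that reaches or converges to $x^*$ keeps only finitely many corrections. It keeps at most $n-1$ if $H_0\preceq5Q$.*

*Proof.* Formula (5) is invariant under linear changes of variables, so we use the variables of (12) and put $E_k=I-A_k$. The condition $H_k\preceq5Q$ means $E_k\preceq\frac45I$. It excludes damping and is preserved by $E\mapsto PEP$. The same map preserves $E\succeq0$. Also, a corrected step never lands on $x^*$, because $I-\alpha_kM_k\succeq\frac34I$.

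For assertion 1, suppose that $E_ks_j=0$ for all $j<k$. As $M_k=E_kA_k$, the step $s_k$ is orthogonal to these $s_j$. Lemma 10 then gives $E_{k+1}s_j=0$ for all $j\le k$. By induction, all steps are orthogonal in these variables. One of $s_0,\dots,s_n$ must vanish, and after a zero step neither the point nor the matrix changes.

For assertion 2, we have $0\prec A_k\preceq I$ and hence $M_k^2\preceq M_k/4$. In the notation of Lemma 8 this gives $\sigma_k\le\beta_k/4$, so $\pi_k\ge\frac9{16}\beta_k^2$. Orthogonality gives $\beta_k=-u_0^T\hat s_k$ for each nonzero step, so $\sum_k\beta_k^2\le\|u_0\|^2$. Therefore

$$
\|u_k\|^2=\|u_0\|^2-\sum_{j<k}(\beta_j^2-\pi_j)\ge\tfrac9{16}\|u_0\|^2.
$$

If $H_0=2Q$, then $u_1=\frac34u_0$ and $E_1u_1=0$, so the run stays at $u_1$.

For assertion 3, Lemma 10 shows that only finitely many updates are damped. After the last of them, $\operatorname{rank}E_k$ never increases. A nonzero corrected step lies in the range of $E_k$, so it lowers the rank. A zero corrected step freezes the run away from $x^*$. After $n$ nonzero corrected steps in the undamped phase we would have $E_k=0$ and $x^k\ne x^*$. Then $\tilde d^k=-d^k$ passes the test, and the run freezes as well. ∎

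If $Q$ is a multiple of $I$ and $Q\preceq H_0\preceq5Q$, then $\tilde d^k=-A_kd^k$ always passes the test. In that case assertions 1 and 2 describe Algorithm A with no assumption on the run.

The rank argument does not survive perturbation. For nonlinear problems we replace the rank by the nuclear norm $\|E\|_*=\operatorname{tr}|E|$, where $|E|=(E^2)^{1/2}$.

**Theorem 12.** *Suppose that H 1–H 4 hold, and consider a corrected tangential run that uses (5).*

1. *If $G\succ0$, then $\|x^k-x^*\|\ge\exp(-C\sqrt k)$ for some $C$ and all large $k$. In particular, the convergence is not R-linear.*
2. *If $x^k\in x^*+T$ for all large $k$, as is automatic when $p=n$, then $\liminf_k k\|x^k-x^*\|>0$.*

*Proof.* In case 1, change variables linearly so that $G=I$, and put $B_k=H_k$. Then $Z$ has orthonormal columns and $u=Z^T(x-x^*)$. In case 2, use the coordinates $u$ on $x^*+T$ and put $B_k=Z^TH_kZ$. Since the steps lie in $T$, these matrices also obey (5), with $\gamma_k$ replaced by $Z^T\gamma_k$. Below, steps are measured in the chosen coordinates.

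Put $e_k=\|u_k\|$. In both cases the $B_k$ stay in a compact set of positive definite matrices, and they are updated with $\gamma_k=(I+O(e_k))s_k$. No step is zero, since the run would then freeze. We consider only indices $k\ge k_0$, with $k_0$ so large that the local estimates hold.

Let $E_k=I-B_k^{-1}$ and $\omega_k=\hat s_k^T|E_k|\hat s_k$. Splitting $E$ into its positive and negative parts gives
$$\|PEP\|_*\le\operatorname{tr}(P|E|P)=\|E\|_*-\hat s^T|E|\hat s.$$
Define $\Theta(B)=\|I-B^{-1}\|_*+K\psi(B)$. If $K$ is large, Lemma 10 shows that an update with $\gamma=s$ lowers $\Theta$ by at least $\omega_k$. In the damped case this holds because $\omega_k$ and the nuclear norms involved are bounded. The actual update differs from this one by $O(e_k)$, and $\Theta$ is bounded and Lipschitz on compact sets of positive definite matrices. Summing gives

$$
\sum_{i=k}^{N-1}\omega_i\le C(1+S_k),\qquad S_k=\sum_{i=k}^{N-1}e_i,\qquad k_0\le k<N. \tag{15}
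$$

Put $z_i=s_i/\alpha_i$ and $\chi_i=\|z_i\|/e_i$. The numbers $\chi_i$ are bounded. Since $e_{i+1}\ge e_i/2$ and $e_i-e_{i+1}\le\|s_i\|$,

$$
\log(e_k/e_N)\le2\sum_{i=k}^{N-1}\alpha_i\chi_i. \tag{16}
$$

*Case 1.* By (6) and (7), $z_i=-ZM_iu_i+O((\vartheta_i+e_i)e_i)$. Also $M_i=A_i^2Z^T(B_i-I)Z$, and $ZZ^Tz_i=z_i+O((\vartheta_i+e_i)e_i)$. Taking the inner product of the first relation with $z_i$, we get

$$
\|z_i\|^2\le Ce_i\|(B_i-I)z_i\|+C(\vartheta_i+e_i)e_i^2.
$$

As $B_i-I=B_iE_i$ and $\|E_i\hat s_i\|^2\le C\omega_i$, it follows that $\chi_i^2\le C(\omega_i+\vartheta_i+e_i)$. Summing the second inequality of (11) gives $\sum_{i=k}^{N-1}\alpha_i\vartheta_i\le C(1+S_k)$. By (15), (16) and the Cauchy–Schwarz inequality,
$$\log(e_k/e_N)\le C\sqrt{N(1+S_k)}.$$
Let $N$ be large. There is nothing to prove if $e_N\ge1/N$. Otherwise let $k$ be the last index in $[k_0,N)$ with $e_k\ge1/N$. Then $S_k\le e_k+1\le C$, and so $e_N\ge N^{-1}\exp(-C\sqrt N)$.

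*Case 2.* Here $v_i=O(e_i^2)$, so $z_i=-M_iu_i+r_i$ with $\|r_i\|\le Ce_i^2$. If $\|r_i\|>\|z_i\|/4$, then $\chi_i\le Ce_i$. Otherwise let $\Pi$ be the spectral projector of $|M_i|$ for the interval $[0,\chi_i/4]$. We have
$$\|\Pi z_i\|\le\chi_ie_i/4+\|r_i\|\le\|z_i\|/2,$$
and therefore $\hat s_i^T|M_i|\hat s_i\ge3\chi_i/16$. Since $|M_i|=A_i|E_i|\preceq C|E_i|$, both alternatives give $\chi_i\le C(\omega_i+e_i)$.

By (15) and (16), there is $C_2>0$ with $e_k\exp(-C_2S_k)\le Ce_N$ for $k_0\le k<N$. With $S_N=0$, this yields

$$
\exp(-C_2S_{k+1})-\exp(-C_2S_k)=\exp(-C_2S_k)\bigl(\exp(C_2e_k)-1\bigr)\le Ce_N.
$$

Summing over $k_0\le k<N$ gives $CNe_N\ge1-\exp(-C_2e_{k_0})>0$. ∎

## 5. Examples

All the examples are worked out analytically. They have $m_1=0$, so the filter accepts unit steps, and the test of Step 3 is in force.

**Example 13 (the constants $\rho_\ell$ are sharp).** Let $F(x)=\frac12\|x\|^2$, $n\ge\ell+2$, $x^0\neq0$ and $\rho_\ell<\rho'<1$. We construct a run that satisfies H 3 and the last $\ell$ secant equations, keeps every correction, and has $\|x^k\|^2=O((\rho')^k)$.

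Put $r=(1-\rho_\ell^\ell)^{1/2}$, which lies in $(\frac12,1)$. Choose $\varphi\in(0,\pi/2)$ with $\cos^2\varphi=1/(4r)$. Take $\nu$ slightly smaller than $r\cos\varphi$, so that $\delta=\frac14-\nu\cos\varphi$ is small and positive.

At iteration $k$, write the component of $x^k$ orthogonal to the last $\ell$ steps as $\sqrt{q_k}\,\mathbf i_k$, with $\|\mathbf i_k\|=1$. Choose a unit vector $\mathbf j_k$ orthogonal to $\mathbf i_k$ and to those steps. In the basis $\mathbf i_k,\mathbf j_k$ let

$$
M_k=\begin{pmatrix}\nu\cos\varphi&\nu\sin\varphi\\ \nu\sin\varphi&-K\end{pmatrix},
$$

and let $M_k$ vanish on the orthogonal complement. Fix $K$ so large that $M_k\prec I/4$, and put
$$H_k^{-1}=A_k=\tfrac12I+(\tfrac14I-M_k)^{1/2}.$$
Then $A_k-A_k^2=M_k$, and $A_k$ fixes the last $\ell$ steps. Its spectrum is positive and independent of $k$, so H 3 holds.

The corrected step is $s_k=-\nu\sqrt{q_k}(\cos\varphi\,\mathbf i_k+\sin\varphi\,\mathbf j_k)$, and $d^k=-A_kx^k$. Since $\|(A_k-\frac12I)\mathbf i_k\|^2=\delta$, for small $\delta$ we have
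$$2s_k^Td^k\ge\nu q_k(\cos\varphi-2\sqrt\delta)>\nu^2q_k=\|s_k\|^2.$$
Thus $\|\tilde d^k\|=\|s_k-d^k\|<\|d^k\|$, and the correction is kept. By (13), with $q_k=0$ for $k<0$,
$$q_{k+1}=\sin^2\!\varphi\;q_k+(\cos\varphi-\nu)^2q_{k-\ell}>0.$$
At $\nu=r\cos\varphi$, equation (3) gives
$$\sin^2\varphi+(\cos\varphi-\nu)^2\rho_\ell^{-\ell}=1-\frac1{2(1+r)}=\rho_\ell.$$
So $\sin^2\varphi+(\cos\varphi-\nu)^2(\rho')^{-\ell}\le\rho'$ when $\nu$ is close to this value. By induction $q_k\le q_0(\rho')^k$, and (13) proves the claim.

**Example 14 (the order $1/k$ is attained).** Let $f(t)=\frac12(e^t-t)$ and
$$F(x)=\max\{f(x_1)+x_2,\ f(x_1)-x_2\}.$$
Use (5) with $H_0=I$, as in the experiments of [1], and start at $(t_0,0)$ with $0<t_0\le\log2$. By symmetry, $x^k=(t_k,0)$ and $H_k=\operatorname{diag}(h_k,1)$.

Suppose that $t_k>0$ and $f''(t_k)\le h_k\le1$, which is true for $k=0$. Then $A=f'(t_k)/(t_kh_k)$ lies in $(0,1)$, and the first coordinate of the trial point is $y_k=(1-A)t_k$. Convexity of $f'$ gives $0<f'(y_k)\le(1-A)f'(t_k)$. So the correction passes the test strictly, and
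$$\tfrac34t_k\le t_{k+1}=t_k-f'(y_k)/h_k<t_k.$$
The secant slope of $f'$ lies in $[f''(t_{k+1}),f''(t_k)]\subset[\frac12,1]$. Hence there is no damping, $h_{k+1}$ equals this slope, and the induction continues. In particular H 3 holds.

Since $y_k\ge t_k-1+e^{-t_k}$, the sequence $t_k$ cannot have a positive limit. Next, $h_k=\frac12+O(t_k)$ gives $y_k=O(t_k^2)$ and $t_k-t_{k+1}=O(t_k^2)$. Thus $h_k=f''(t_k)+O(t_k^2)$, and

$$
t_{k+1}=t_k-\tfrac12t_k^2+O(t_k^3),\qquad\text{so}\qquad kt_k\to2.
$$

Because $\|d^k\|\sim t_k$, the stopping test $\|d^k\|\le\varepsilon$ takes $(2+o(1))/\varepsilon$ iterations. Without the correction, the iteration is the secant method for $f'(t)=0$, which converges superlinearly.

**Example 15 (transversal runs exist).** Let $F(x)=\max\{x_1^2+e^{x_2},\ x_1^2+1-x_2\}$ and $H_k=I$, and start near the origin with $x_1=0$. Then $u_k=0$ for all $k$. Each subproblem performs one Newton step for $e^{x_2}+x_2-1=0$. So $\|\tilde d^k\|=O(\|d^k\|^2)$, every correction is kept, and the convergence is at least quadratic. The exceptional set in Theorem 7 therefore cannot be omitted.

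## 6. Concluding Remarks

At a nondegenerate solution that is not a vertex, the correction of [1] rules out superlinear convergence on tangential runs that keep it. No choice of matrices satisfying H 3 improves the factor $3/4$, and each additional secant equation raises the limit. The cause is the combination of new gradients with the old centre. Using the old gradients gives the classical corrections of [4–6]. Moving the centre to $y^k$ instead changes the matrix in (7) from $I-A+A^2$ to $(I-A)^2$, which vanishes when the reduced Hessian is exact.

Some cases remain open. For damped BFGS on a curved active manifold we have proved only the bound $\exp(-C\sqrt k)$, and only for $G\succ0$. We do not know whether the order $1/k$ is also a lower bound there. Runs that both keep and discard infinitely many corrections are addressed only by Corollary 6 and assertion 3 of Theorem 11.
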